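# The Noise Needed to Hide a Trip in Routing Games on Two-Way Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic sensors report the flow on every link of a road network, and one long trip affects many of these reports. We ask how accurately the flows can be published if origins and destinations must stay differentially private while drivers learn an approximate equilibrium. Consider an undirected network with $n$ nodes and fixed demand, in which drivers follow a public rule that selects paths within a factor $1+\alpha$ of shortest under the broadcast costs. We give a Gaussian mechanism that observes only link flows and whose entire output sequence is $(\epsilon,\delta)$-differentially private. Its error on every link is $(K/\alpha)^{O(K)}/\epsilon$, where $K\approx\log(\log n/\log(1/\alpha))$, up to logarithmic factors in $1/\delta$, the failure probability and the range of the costs. For $n^{-1/32}\le\alpha\le c/(\log\log n)^2$ and small $\epsilon+\delta$, every private mechanism that publishes such a near-equilibrium routing and its flows has worst-case error at least of order $\alpha^{-\Omega(K)}/(\epsilon+\delta)$. In this range, the dependence on network size and tolerance is therefore $\alpha^{-\Theta(K)}$. The upper bound extends to directed networks in which return trips are longer by at most a bounded factor. General directed networks require polynomial error.

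## I. Introduction

Navigation services and transportation agencies measure traffic continually and broadcast what they measure. Drivers use the broadcasts to choose routes, and their choices produce the next measurements. These measurements carry information about where trips begin and end, and hence about homes, workplaces and business relationships.

Dong, Krichene, Bayen and Sastry [1] modeled this loop as a routing game with private origin-destination demands. They showed that Gaussian noise on the observed costs gives differential privacy while mirror descent still converges. Their privacy bound deteriorates with the number of iterations and with the size of the network. It leaves open whether a large network can be both accurately monitored and private.

The main difficulty is that a trip may cross a polynomial number of sensors. With independent noise, an observer can average along the route, so the noise must grow with the square root of its number of links. Correlated noise can imitate whole trips, but there are too many shortest paths to imitate them all cheaply.

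Our contribution is to determine how much this changes when drivers accept paths longer than the shortest by a factor $1+\alpha$. For $0<\alpha\le1/2$, put

$$K=K(n,\alpha)=\max\Big\{2,\ \log_2\frac{\ln n}{\ln(1/\alpha)}\Big\}.$$

On an undirected network, we construct near-shortest routes that are all masked by one Gaussian vector. Its standard deviation on each link is $(K/\alpha)^{O(K)}$, up to a logarithmic factor in the range of the costs. For fixed $\alpha$, this is $(\log n)^{O(\log\log\log n)}$. Populations that learn with these routes approach equilibrium, as measured by the Rosenthal potential, and the privacy loss does not grow with the number of iterations. The populations follow our route selection rule rather than mirror descent.

We also show that the exponent $K$ is necessary when $n^{-1/32}\le\alpha\le c/(\log\log n)^2$, for an absolute constant $c>0$. The lower bound covers mechanisms that see all the demands and choose the published routing as a function of them. In particular, no error bound polynomial in $1/\alpha$ and $\log n$ is possible.

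Section II reviews earlier work and the privacy facts we need. Section III defines the game. Section IV presents the dynamics and constructs the routes, Section V proves the privacy guarantee, and Section VI gives the lower bound. Section VII concludes.

## II. Differential Privacy

### A. Previous work

Private equilibrium and flow computation has been studied through mediators and convex programming [2], [3], [4]. Those guarantees depend polynomially on the number of links or the number of links in a path. Tsao et al. [5] proposed publishing a routing policy for every origin-destination pair, as we do. For a fixed routing, the relative-error mechanism of [6] can release link flows, with an error that grows with the flow.

For additive error, the best correlated Gaussian noise is governed by a factorization norm of the routing matrix [7]. Its transpose arises in the release of path lengths, where trees admit polylogarithmic error [8]. For exact shortest paths, the relevant discrepancy can be of order $n^{1/4}$, up to logarithms [9].

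The closest work to our construction is that of Ashvinkumar et al. [10] on hopsets whose shortcuts overlap little. In undirected graphs they obtain roughly $(k/\alpha)^k$ hops with overlap roughly $n^{1/k}$. Used in our setting, this gives noise $\exp(O(\sqrt{\log n\log\log n}))$ for fixed $\alpha$. We replace $n^{1/k}$ by $n^{2(2/3)^k}$. Our overlap bound holds in expectation for each link, which suffices for Gaussian noise.

Several ingredients are borrowed. Joining the first and last dense regions of a path is the basic step of [11] and [12]. The network in Section VI adapts the recursion of Abboud, Bodwin and Pettie [13], with inner paths now shared by many pairs. The attack on it is a tracing argument in the style of [14]. The learning rule is a damped best response of Frank–Wolfe type.

### B. Theory

Let the private parameter $\theta$ range over a set with a symmetric adjacency relation.

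**Definition 1.** *Differential privacy:* A random output $Y_\theta$ is $(\epsilon,\delta)$-differentially private if

$$P(Y_\theta\in S)\le e^\epsilon P(Y_{\theta'}\in S)+\delta$$

for all measurable $S$ and all adjacent $\theta,\theta'$.

It follows that parameters joined by $q$ adjacencies give outputs at total variation distance at most $q(\epsilon+\delta)$.

**Proposition 1.** *Adaptive Gaussian composition [15]:* Let $0<\epsilon\le1$ and $0<\delta\le1/2$. Suppose that, given the earlier outputs, $Y^t$ is Gaussian with a positive definite covariance $S_t$ determined by those outputs. Suppose that its conditional means under adjacent parameters differ by a vector $v$ with $v^\top S_t^{-1}v\le a_t$, for constants $a_t$. If

$$\sum_t a_t\le\frac{\epsilon^2}{8\ln(1/\delta)},$$

then $(Y^t)_{t\ge0}$ is $(\epsilon,\delta)$-differentially private.

*Proof.* By [15], every finite prefix satisfies zero-concentrated differential privacy with parameter $s=\sum_ta_t/2$. It is therefore $(s+2\sqrt{s\ln(1/\delta)},\delta)$-differentially private, and the first parameter is at most $\epsilon$. The monotone class theorem extends the inequality to the infinite sequence. ∎

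## III. The Routing Game

The game consists of:

- a network with $n$ nodes and $m\le n^2$ links, each one-way or two-way;
- continuous, non-decreasing link costs $c_e$;
- origin-destination pairs $i=1,\dots,I$, each joined by at least one path;
- a private demand $\theta\in\mathbb R_+^I$, summed over the populations and fixed over time.

The flow on a two-way link counts both directions. The network is *undirected* if every link is two-way.

**Assumption 1.** Bounds $A\ge1$ and $\rho\ge1$ are public, with $\|\theta\|_1\le A$ and $1\le c_e(0)\le c_e(A)\le\rho$ for every link.

Link flows lie in $[0,A]$, so we take $c_e$ to be constant on either side of this interval. For positive link lengths $w$, write $d_w$ for the shortest-path distance. Call $w$ *$\kappa$-reversible*, for $\kappa\ge1$, if $d_w(v,u)\le\kappa\,d_w(u,v)$ for all nodes $u,v$.

**Assumption 2.** Every $w$ with $c_e(0)\le w_e\le c_e(A)$ is $\kappa$-reversible.

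Undirected networks satisfy this with $\kappa=1$. One-way streets are allowed if each can be undone by a detour at most $\kappa$ times as long.

**Definition 2.** Two demands are *adjacent* if $\|\theta-\theta'\|_1\le1$.

This protects one unit of traffic, whereas [1] uses an $\ell_\infty$ bound. Multiplying our noise by $s$ protects any change of total mass $s$.

A *policy* specifies a distribution over simple paths for every pair. We represent it by the matrix $X$ whose column $X_i\in[0,1]^m$ is the expected link incidence vector for pair $i$. The link flow is $\phi=X\theta$.

### A. Nash equilibria and the Rosenthal potential

Nash flows are the feasible minimizers of the convex potential

$$f(\phi)=\sum_e\int_0^{\phi_e}c_e(u)\,du$$

(see [1]). Fix one such flow $\phi^\star$, and let $f^\star=f(\phi^\star)$.

**Definition 3.** A policy $X$ and a published flow $y$ are *$(\alpha,\Delta)$-accurate* if $\|y-X\theta\|_\infty\le\Delta$ and

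$$f(X\theta)\le\sum_e\int_0^{(1+\alpha)\phi_e^\star}c_e(u+\Delta)\,du.\tag{1}$$

The right side is the equilibrium potential after scaling the flow by $1+\alpha$ and placing $\Delta$ background vehicles on each link. For constant costs, it equals $(1+\alpha)f^\star$. Suppose instead that the costs are polynomials of degree $p$ with non-negative coefficients, and that $\Delta$ vehicles change each cost by a factor at most $1+\alpha$. Then it is at most $(1+\alpha)^{p+2}f^\star$.

## IV. Approximate Best Response Dynamics and Convergence

### A. Online learning model

At iteration $t$, the populations use a policy $X^t$. An operator measures $\phi^t=X^t\theta$ and publishes a noisy version $y^t$. Part of the traffic then moves to paths that are nearly shortest according to this publication. We need a choice of paths that Gaussian noise can mask.

**Definition 4.** An *$(\alpha,\Gamma)$-response* to lengths $w$ is a policy $R$ together with a positive definite matrix $\Sigma$ such that:

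1. every path used by $R$ is within a factor $1+\alpha$ of shortest;
2. $\langle z,R_i\rangle^2\le z^\top\Sigma z$ for all $i$ and all $z\in\mathbb R^m$;
3. $\Sigma_{ee}\le\Gamma^2$ for every link $e$.

A response depends on $w$ and not on the demand.

### B. Population dynamics

Put $\alpha'=\alpha/12$. For a parameter $B>0$, define the broadcast cost functions

$$g_e(u)=\sup_{v\ge0}\ c_e(u+v)e^{-v/B}.$$

They are non-decreasing, take values in $[c_e(0),c_e(A)]$, and satisfy

$$c_e(u)\le g_e(u)\le c_e(u+B\ln\rho),\qquad g_e(u+v)\le e^{v/B}g_e(u)\quad(v\ge0).\tag{2}$$

Let $\eta_0=1$ and $y^{-1}=0$, and choose learning rates $0<\eta_t\le1/(2A)$ for $t\ge1$. At iteration $t\ge0$, a fixed public rule selects an $(\alpha',\Gamma)$-response $(R^t,\Sigma^t)$ to $g(y^{t-1})$. The populations update

$$X^t=(1-\eta_t)X^{t-1}+\eta_tR^t.\tag{3}$$

### C. Suboptimality bound

**Proposition 2.** Suppose $\|y^t-\phi^t\|_\infty\le\Delta_0$ for all $t$, where $\Delta_0\ge1$, and take $B=2\Delta_0/\alpha'$. Then $X^t$ satisfies (1) with $\Delta=B\ln\rho$ whenever $\eta_1+\dots+\eta_t\ge2\ln(2\rho/\alpha')$.

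*Proof.* Let $F$ be the potential of the costs $g$. Fix $t\ge1$ and put $w=g(y^{t-1})$. We have $\|\phi^t-\phi^{t-1}\|_\infty\le\eta_tA\le\Delta_0$. By (2), both $g(\phi^t)$ and $g(\phi^{t-1})$ are within a factor $e^{\alpha'}$ of $w$ in every coordinate. Also $\langle w,R^t\theta\rangle\le e^{\alpha'}\langle w,\phi^\star\rangle$. Using convexity in the first and last steps,

$$
\begin{aligned}
F(\phi^t)-F(\phi^{t-1})
&\le\eta_t\langle g(\phi^t),R^t\theta-\phi^{t-1}\rangle\\
&\le\eta_t\big(e^{2\alpha'}\langle w,\phi^\star\rangle-e^{-\alpha'}\langle w,\phi^{t-1}\rangle\big)\\
&\le\eta_te^{-2\alpha'}\langle g(\phi^{t-1}),e^{5\alpha'}\phi^\star-\phi^{t-1}\rangle\\
&\le\eta_te^{-2\alpha'}\big(F(e^{5\alpha'}\phi^\star)-F(\phi^{t-1})\big).
\end{aligned}
$$

Initially,

$$F(\phi^0)\le\rho\langle g(0),\phi^0\rangle\le2\rho\langle g(0),\phi^\star\rangle\le2\rho F(\phi^\star).$$

Since $e^{-2\alpha'}\ge1/2$, iterating gives, for the stated values of $t$,

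$$F(\phi^t)\le F(e^{5\alpha'}\phi^\star)+\alpha'F(\phi^\star)\le F(e^{6\alpha'}\phi^\star)\le F((1+\alpha)\phi^\star).$$

The middle step uses convexity and $F(0)=0$. The first pair of inequalities in (2) now gives (1). ∎

### D. Sensitivity analysis of near-shortest routes

We will assemble all routes from a collection of simple paths, called *corridors*, that overlap little. Put $\lambda=1+\lceil\log_2n\rceil$.

**Lemma 1.** Let $\mathcal C$ be a random finite multiset of corridors with finitely many outcomes. Suppose each link lies on at most $T$ corridors in expectation. Suppose that, in every outcome, each pair has a walk within a factor $1+\alpha$ of shortest that consists of at most $h$ subpaths of corridors. Then there is an $(\alpha,\Gamma)$-response with $\Gamma^2=1+2\lambda^2hT$.

*Proof.* First make each walk simple. Follow its first subpath until reaching a node that lies on a later subpath. Switch to the last subpath containing that node, and repeat. The result is a simple path, is no longer than the walk, and still consists of at most $h$ subpaths of corridors. Let $R_i$ be its expected incidence vector.

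Number the links along each corridor and form the dyadic intervals $J$. Each link of a corridor belongs to at most $\lambda$ of its intervals, and each subpath is a disjoint union of at most $2\lambda$ intervals. Thus each route is a disjoint union of at most $2\lambda h$ intervals. By the Jensen and Cauchy–Schwarz inequalities,

$$\langle z,R_i\rangle^2\le2\lambda h\,\mathbb E\sum_J\langle z,1_J\rangle^2.$$

Take $\Sigma=\mathrm{Id}+2\lambda h\,\mathbb E\sum_J1_J1_J^\top$. ∎

Now fix $\kappa$-reversible lengths $w$, and write $d=d_w$. Let $\mathcal B(v,r)$ be the closed ball in the metric $\max\{d(u,v),d(v,u)\}$. Fix also a scale $D>0$ and a probability measure $\mu$ on the nodes. Set

$$k=\lceil2K\rceil,\qquad b=\lceil192\kappa^2k/\alpha\rceil,\qquad \zeta=24\kappa^2/b\le\frac{\alpha}{8k},$$

$$D_j=Db^{-j},\qquad r_j=3\kappa D_j.$$

A *level-$j$ family of weight $T$* is a finite multiset $\mathcal Q$ of simple paths of length at most $D_j$, with a number $\nu>0$, such that

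$$|\mathcal Q|\,\nu\le T,\qquad \mu(\mathcal B(z,r_j))\le\nu\quad\text{for every node $z$ on a path of }\mathcal Q.$$

Each path lies in the $r_j$-ball around any of its nodes. Hence the $\mu$-average number of paths through a node is at most $T$. The next lemma is the key step: it replaces $T$ by roughly $T^{2/3}$.

**Lemma 2.** Given a level-$j$ family $\mathcal Q$ of weight $T$, there are two level-$(j+1)$ families of weight $3bT^{2/3}$, an in-forest and an out-forest with the following property. Each $P\in\mathcal Q$ can be replaced by a walk $W$ with the same endpoints and

$$w(W)\le w(P)+\zeta D_j.$$

The walk consists of at most $3+w(W)/D_{j+1}$ members of the new families, at most as many single links, and at most two root paths of the forests.

*Proof.* Write $r=r_{j+1}$ and $\nu'=\nu T^{-1/3}$, so that $8\kappa r=\zeta D_j\le D_j$. Call a node $v$ *heavy* if $\mu(\mathcal B(v,r))>\nu'$. Choose a maximal set of heavy nodes at mutual distance greater than $2r$ in the symmetric metric, and call them *hubs*. Their $r$-balls are disjoint, so there are at most $1/\nu'$ hubs. Every heavy node is within $2r$ of a hub. Take shortest-path forests into and out of the set of hubs.

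*Rerouting.* If $P$ has no heavy node, leave it unchanged. Otherwise, let $v$ and $v'$ be its first and last heavy nodes. Let $u$ be the root of $v$ in the in-forest, and $u'$ the root of $v'$ in the out-forest. Replace the part of $P$ between $v$ and $v'$ by

$$v\to u\to u'\to v',$$

using the two root paths and a shortest path from $u$ to $u'$ that is fixed once for each pair of hubs. Both root paths have length at most $2r$. By reversibility,

$$d(u,u')\le d(v,v')+4\kappa r\le D_j+4\kappa r.\tag{4}$$

The length therefore increases by at most $8\kappa r=\zeta D_j$.

*Cutting.* A path of length $s$ can be cut greedily into at most $1+s/D_{j+1}$ subpaths of length at most $D_{j+1}$, separated by single links. Subpaths may be single nodes. Cut in this way the unchanged paths, the parts strictly before $v$ and strictly after $v'$, and the paths between hubs. This gives the stated description of $W$.

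*The first family* contains the pieces of the unchanged paths and of the outer parts. It has at most $(b+2)|\mathcal Q|$ members, and none contains a heavy node. With parameter $\nu'$, its weight is at most $(b+2)T^{2/3}$.

*The second family* contains the pieces of the hub paths, taken once for each pair $(u,u')$ that occurs. Fix $u$, and fix one node $v$ from which some path of $\mathcal Q$ was rerouted to $u$. By (4), every node $z$ on any occurring hub path from $u$ satisfies

$$d(v,z)\le2r+D_j+4\kappa r\le2D_j.$$

Consequently,

$$\mathcal B(z,r)\subseteq\mathcal B(v,2\kappa D_j+r)\subseteq\mathcal B(v,r_j),$$

and the last ball has measure at most $\nu$. So $\nu$ is a valid parameter for this family.

Taking $z=u'$ also shows that $u$ has at most $\nu/\nu'$ partners, since their balls are disjoint and each has measure greater than $\nu'$. At most $\nu/\nu'^2$ pairs occur, and each gives at most $2b+1$ pieces. The weight is thus at most $(2b+1)(\nu/\nu')^2\le3bT^{2/3}$. ∎

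**Theorem 1.** *Sensitivity of near-shortest routes:* Let $0<\alpha\le1/2$. Every $\kappa$-reversible $w\in[1,\rho]^m$ has an $(\alpha,\Gamma)$-response with

$$\Gamma=(\kappa K/\alpha)^{O(K)}\sqrt{\ln(2\rho)}.$$

The constant in the exponent is absolute.

*Proof.* Fix $D$ and $\mu$. Choose one shortest path for each ordered pair of nodes at distance in $(D/2,D]$. With $\nu=1$, these form a level-$0$ family of weight $T_0=n^2$.

Apply Lemma 2 to every family for $k$ rounds. This produces fewer than $2^{k+1}$ forests and $2^k$ level-$k$ families. The weights obey $T_{j+1}=3bT_j^{2/3}$. Since $(2/3)^k\le2^{-K}\le\ln(1/\alpha)/\ln n$,

$$T_k\le(3b)^3n^{2(2/3)^k}\le27b^3\alpha^{-2}\le27b^5.$$

Follow one pair, at distance $s\in(D/2,D]$. After $j$ rounds, let $s_j$ be the length of its walk and $N_j$ its number of level-$j$ pieces. We claim

$$s_j\le s+4j\zeta D\le2D,\qquad N_j\le4b^j\qquad(0\le j\le k).$$

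This holds for $j=0$. Inductively, Lemma 2 gives $s_{j+1}\le s_j+N_j\zeta D_j\le s_j+4\zeta D$, and

$$N_{j+1}\le3N_j+s_{j+1}/D_{j+1}\le12b^j+2b^{j+1}\le4b^{j+1}.$$

In particular, $s_k\le s+\alpha D/2\le(1+\alpha)s$.

The heavy-path decomposition partitions the links of each forest into paths so that every root path uses at most $\lambda$ of them. Take as corridors these paths, all single links, and the members of the level-$k$ families. Each walk contains at most $4b^k$ level-$k$ pieces, $8b^k$ single links and $8b^k$ root paths. It therefore consists of at most $h=20\lambda b^k$ subpaths of corridors.

For every $\mu$, we have built a system in which the $\mu$-average number of level-$k$ pieces through a node is at most $2^kT_k$. Only finitely many systems can arise. By the minimax theorem, some distribution over them satisfies this bound in expectation *at every node*. Under that distribution, each link lies on at most $1+2^{k+1}+27\cdot2^kb^5$ corridors in expectation.

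Finally, take the union over the at most $2+\log_2(n\rho)$ dyadic scales $D$ and apply Lemma 1. The stated bound follows from $\log_2n\le2^K\log_2(1/\alpha)$ and $b=(\kappa K/\alpha)^{O(1)}$. ∎

## V. Differential Privacy of the Routing Game

We now specify the noise. Let $\Gamma\ge1$ be the bound of Theorem 1 for tolerance $\alpha'$. Choose the learning rates so that

$$\sum_{t\ge1}\eta_t=\tau:=1+2\ln(2\rho/\alpha').$$

For a failure probability $\beta$, put

$$\sigma^2=\frac{8(1+\tau)\ln(1/\delta)}{\epsilon^2},\qquad \Delta_0=4\sigma\Gamma\sqrt{\ln\frac{2m(2\tau+1)}{\beta}},\qquad B=\frac{2\Delta_0}{\alpha'}.$$

At each iteration, the operator draws a fresh $Z^t\sim N(0,\Sigma^t)$ and publishes

$$y^t=\phi^t+\xi^t,\qquad \xi^t=(1-\eta_t)\xi^{t-1}+\sigma\sqrt{\eta_t}\,Z^t.\tag{5}$$

The operator needs only the link flows and never collects an origin or a destination.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $0<\epsilon\le1$, and $\alpha,\beta,\delta\in(0,1/2]$. Under (3) and (5), the mapping $\theta\mapsto(X^t,y^t)_{t\ge0}$ is $(\epsilon,\delta)$-differentially private. Moreover, there is

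$$\Delta=(\kappa K/\alpha)^{O(K)}\,\frac{\ln^3(2\rho)\sqrt{\ln(1/\delta)\ln(1/\beta)}}{\epsilon}$$

such that, with probability at least $1-\beta$:

1. $\|y^t-\phi^t\|_\infty\le\Delta$ at every iteration;
2. $(X^t,y^t)$ is $(\alpha,\Delta)$-accurate at every iteration with $\eta_1+\dots+\eta_t\ge\tau-1$.

*Proof.* Combining (3) and (5),

$$y^t=(1-\eta_t)y^{t-1}+\eta_tR^t\theta+\sigma\sqrt{\eta_t}\,Z^t.$$

The earlier publications determine $R^t$, $\Sigma^t$ and $X^t$. For adjacent demands, let $v=R^t(\theta-\theta')$. Definition 4 gives $\langle z,v\rangle^2\le z^\top\Sigma^tz$ for all $z$, so $v^\top(\Sigma^t)^{-1}v\le1$. Proposition 1 applies with $a_t=\eta_t/\sigma^2$, whose sum is $(1+\tau)/\sigma^2$. This proves privacy.

For accuracy, let $p_t=\prod_{s=1}^t(1-\eta_s)\ge e^{-2\tau}$ and fix a link $e$. The process $\xi_e^t/p_t$ is a martingale with conditionally Gaussian increments. Its initial variance is at most $\sigma^2\Gamma^2$, and increment $t$ has conditional variance at most

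$$\sigma^2\Gamma^2\eta_tp_t^{-2}\le\sigma^2\Gamma^2(p_t^{-2}-p_{t-1}^{-2}).$$

The variances through time $t$ therefore sum to at most $\sigma^2\Gamma^2p_t^{-2}$.

Group the times according to the integer $j$ with $e^{-j-1}<p_t\le e^{-j}$. There are at most $2\tau+1$ groups. By the exponential maximal inequality, the probability that $|\xi_e^t|>\Delta_0$ at some time in a given group is at most

$$2\exp\Big(-\frac{\Delta_0^2}{2e^2\sigma^2\Gamma^2}\Big)\le\frac{\beta}{m(2\tau+1)}.$$

A union bound and Proposition 2 give both claims with $\Delta=\max\{\Delta_0,B\ln\rho\}$. Substituting $\Gamma$ and $\sigma$, and using $\ln m\le2^{K+1}\ln(1/\alpha)$, gives the stated bound. ∎

The demand bound $A$ limits the learning rates, so reaching the second guarantee takes on the order of $A\tau$ iterations at the largest allowed rate. The error depends on $A$ only through the cost range $\rho$.

## VI. A Worst-Case Example

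We now construct networks on which the exponent $K$ cannot be avoided. Fix integers $L\ge1$ and $\ell\ge2$. For $0\le j\le L$, we define an undirected network $G_j$ with some *marked* links and a *standard path* for each origin-destination pair.

The network $G_0$ is one marked link of length $1$, with one pair.

Suppose $G_{j-1}$ has $N'$ pairs, and put $Q=2\ell(\ell N')^2$. Form layers $0,\dots,\ell+1$, each with positions indexed by $\mathbb Z_Q^2$. In layers $0$ and $\ell+1$, each position holds one node. In the other layers, each position holds a copy of $G_{j-1}$.

For each starting position $x$ and direction $u\in\{1,\dots,\ell N'\}$, create a pair. Its standard path visits position $x+s(u,u^2)$ in layer $s$. It crosses each copy along the standard path of inner pair $u\bmod N'$. Its consecutive portions are joined by new links of length $\ell^{j-1}/(2L)$, called *connectors*. The marked links of $G_j$ are those of the copies.

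Let $C_i$ be the incidence vector of the standard path of pair $i$, restricted to the marked links.

**Lemma 3.** The network $G_j$ has the following properties.

1. It has as many marked links as pairs, and at most $\ell^{4\cdot5^j}$ nodes.
2. Each standard path is shortest, has $\ell^j$ marked links, and has length at most $2\ell^j$.
3. A path for pair $i$ whose length exceeds the shortest by $s$ misses at most $L\ell s$ marked links of the standard path.
4. For every $i$, $\sum_{i'}\langle C_i,C_{i'}\rangle^2\le(j+1)\ell^{2j}$.

*Proof.* All claims hold for $j=0$. We argue by induction.

For the first claim, there are $\ell Q^2N'$ pairs and equally many marked links. The larger of the numbers of nodes and pairs, $M_j$, satisfies $M_0=2$ and

$$M_j\le8\ell^7M_{j-1}^5\le\ell^{10}M_{j-1}^5.$$

Hence $M_j\le\ell^{(7\cdot5^j-5)/2}$.

For the second, stack the layers so that the length of every link is the difference between the heights of its endpoints. Standard paths only ascend, so they are shortest. Their common length $\Lambda_j$ obeys

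$$\Lambda_j=\ell\Lambda_{j-1}+(\ell+1)\ell^{j-1}/(2L),$$

which gives $\Lambda_j\le(1+j/L)\ell^j$.

For the third, the excess length of a path is twice its total descent. If it descends a new connector, then $s\ge\ell^{j-1}/L$, and the claim is immediate. Otherwise it ascends exactly $\ell+1$ new connectors. Their directions satisfy

$$\sum_{a=0}^{\ell}(u_a,u_a^2)\equiv(\ell+1)(u,u^2)\pmod Q.$$

All coordinates on both sides lie in $[1,Q]$, so equality holds over the integers. Then $\sum_a(u_a-u)^2=0$. The path therefore uses the standard connectors, and we apply the induction hypothesis inside each copy.

For the fourth, two distinct standard paths share at most one copy, because two positions determine the direction. Each path visits $\ell$ copies, and each inner pair of a copy is used by $\ell$ paths. The sum is thus at most $\ell^{2j}+\ell^2\cdot j\ell^{2j-2}$. ∎

**Theorem 3.** Let $0<\epsilon+\delta\le1/5$, $K=K(n,\alpha)\ge5$ and $\alpha\le(1600K)^{-2}$. There are an undirected network with $n$ nodes, constant costs in $[1,n]$, and a demand bound $A$ with the following property. If an $(\epsilon,\delta)$-differentially private mapping $\theta\mapsto(X,y)$ is $(\alpha,\Delta)$-accurate with probability at least $2/3$ for every admissible $\theta$, then

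$$\Delta\ge\frac{\alpha^{-K/40}}{20000\,(\epsilon+\delta)}.$$

*Proof.* Take

$$L=\Big\lfloor\frac{K-2}{\log_25}\Big\rfloor,\qquad \ell=\Big\lfloor\frac1{400\alpha L}\Big\rfloor,\qquad H=\ell^L,\qquad q=\Big\lfloor\frac1{5(\epsilon+\delta)}\Big\rfloor.$$

Then $K/10\le L\le K$ and $\ell/2\ge\alpha^{-1/2}$. Since $4\cdot5^L\le2^K$, the network $G_L$ has at most $\alpha^{-2^K}=n$ nodes. Pad it with isolated nodes and use the lengths as costs. Multiplying them by $2L$ puts them in $[1,n]$ without affecting accuracy, so we work with the unscaled lengths.

Let $N$ be the number of pairs and let $A=qN$. Draw $z$ uniformly from $\{0,1\}^N$ and set $\theta=qz$. Below, all link vectors are restricted to the $N$ marked links. Suppose, for a contradiction, that

$$\Delta\le\frac q{2000}\sqrt{\frac H{L+1}}.\tag{6}$$

Let $C$ have columns $C_i$, and put $\gamma=5000(L+1)$. Let $\Pi$ project onto the eigenspaces of $CC^\top$ with eigenvalue at most $\gamma H$. An observer who knows the output and every bit except $z_i$ can compute

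$$S_i=\Big\langle\Pi C_i,\ y/q-\sum_{i'\ne i}z_{i'}X_{i'}\Big\rangle=z_i\langle\Pi C_i,X_i\rangle+\langle\Pi C_i,v\rangle,$$

where $v=y/q-Xz$. The observer guesses $z_i=1$ exactly when $S_i\ge H/4$. Whenever the output is accurate, each of the following statements fails for at most $N/50$ indices.

*(a) $\|C_i-\Pi C_i\|_2^2\le H/100$.* By Lemma 3, the squared eigenvalues of $CC^\top$ sum to at most $(L+1)NH^2$. The eigenvalues above $\gamma H$ therefore sum to at most $NH/5000$. This sum equals $\sum_i\|C_i-\Pi C_i\|_2^2$, and Markov's inequality applies.

*(b) $|\langle\Pi C_i,v\rangle|<H/4$.* Indeed, by (6),

$$\sum_i\langle\Pi C_i,v\rangle^2\le\gamma H\|v\|_2^2\le\gamma HN(\Delta/q)^2\le NH^2/800.$$

*(c) If $z_i=1$, the expected excess length for pair $i$ is at most $100\alpha H$.* By (1), these excesses sum to at most $2\alpha NH$.

Consider an index satisfying all three statements. If $z_i=0$, the guess is correct by (b). If $z_i=1$, then (c) and Lemma 3 give

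$$\langle C_i,X_i\rangle\ge H-100\alpha L\ell H\ge3H/4.$$

Marked links have length $1$, so $\|X_i\|_2^2\le\|X_i\|_1\le2H+100\alpha H\le3H$. Together with (a), this gives

$$\langle\Pi C_i,X_i\rangle\ge3H/4-\sqrt3H/10>H/2,$$

and the guess is again correct.

The expected fraction of correct guesses is thus at least $\frac23\cdot\frac{47}{50}>0.6$. However, changing $z_i$ changes the output distribution by at most $q(\epsilon+\delta)\le1/5$ in total variation. Each guess is therefore correct with probability at most $0.6$, a contradiction.

Hence (6) fails. The theorem follows from $q\ge1/(10(\epsilon+\delta))$ and

$$\sqrt{H/(L+1)}\ge(\ell/2)^{L/2}\ge\alpha^{-K/40}.\qquad∎$$

The hypotheses on $\alpha$ hold whenever $n^{-1/32}\le\alpha\le(1600\log_2\log_2n)^{-2}$. In this range, take $\kappa=1$, $\rho\le n$ and $\beta=1/3$. Theorem 2 then gives error $\alpha^{-O(K)}\sqrt{\ln(1/\delta)}/\epsilon$. For $\delta\le\epsilon$, the two bounds agree up to absolute constants, including the one in the exponent, and the factor $\sqrt{\ln(1/\delta)}$.

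The same example shows that Assumption 2 cannot be dropped.

**Corollary 1.** Let $0<\epsilon+\delta\le1/5$. There are directed acyclic networks with $n$ nodes on which the following holds. Any $(\epsilon,\delta)$-differentially private output $(X,y)$ that satisfies $\|y-X\theta\|_\infty\le\Delta$ with probability at least $2/3$ for every $\theta$ has

$$\Delta=\Omega\big(n^{1/14}/(\epsilon+\delta)\big).$$

*Proof.* Take $L=1$ and direct every link upward. There are at most $16\ell^7$ nodes. By the proof of Lemma 3, each pair has only its standard path, so $X_i=C_i$ for every policy. The argument above then refutes (6), with $H=\ell$, without using (1). ∎

## VII. Conclusion

We studied the error that privacy of origins and destinations forces on published link flows. On undirected networks with a polynomial range of costs, a tolerance $\alpha$ in route choice allows error $(K/\alpha)^{O(K)}$ at fixed privacy and confidence levels. This holds throughout a learning process that approaches equilibrium. For small tolerances, the resulting bound $\alpha^{-\Theta(K)}$ is optimal up to the constant in the exponent, even for mechanisms that see every trip.

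Our lower bound does not settle the case of fixed $\alpha$ and growing $n$, where polylogarithmic error may be possible. We also have not treated demand that changes over time, or observers who measure the physical traffic with their own sensors.
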